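# The Round Complexity of Distributed PCA on I.I.D. Data via Chains of Orthogonal Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many rounds of communication distributed principal component analysis needs in high dimension. Each of $m$ nodes holds $n$ i.i.d. samples from the unit ball. The second-moment matrix has top eigenvalue at least $1/r$ and relative eigengap at least $\gamma$. We show that
$$\widetilde\Theta\big(\gamma^{-1/2}(1+n/r)^{-1/4}\big)$$
rounds are necessary and sufficient to estimate the leading eigenvector. At the sample size where the standard centralized guarantee starts to hold, and for $n\ge r$, this is $\widetilde\Theta(m^{1/4})$. Preconditioned shift-and-invert attains the upper bound. Our contribution is the lower bound, which allows arbitrary local computation and arbitrary messages of nearly quadratic length. The proof reduces PCA to composing a chain of orthogonal alignments that every node observes in noise.

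## 1 Introduction

Principal component analysis (PCA) is a basic tool for dimension reduction, and it is often applied to data stored on many machines. Suppose that each of $m$ nodes holds $n$ independent samples from a distribution on $\mathbb R^d$. The task is to estimate the leading eigenvector $u$ of $\Sigma=\mathbb E[aa^\top]$. Sending a $d\times d$ matrix is expensive when $d$ is large, so the nodes exchange shorter messages over several rounds. Every round makes all nodes wait, which makes the number of rounds a main cost.

When a single node has enough data to locate $u$, one round of aligning and averaging the local eigenvectors works well [8, 11, 13]. When it does not, Garber, Shamir and Srebro [13] use the data of one node as a preconditioner. Their method takes at most $\widetilde O(m^{1/4})$ rounds. To our knowledge, it has been open whether this is optimal, and even whether polylogarithmically many rounds always suffice.

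The known lower bounds from distributed optimization do not answer this question. Arjevani and Shamir [2] analyze nodes that hold similar functions. They restrict the operations a node may perform, and they leave assumption-free bounds for multiple rounds as an open problem. They also point out that their instances do not arise from randomly partitioned data. This distinction matters, since for convex finite sums random data allow fewer rounds than similarity alone [18].

### 1.1 Our Contributions

We prove a matching lower bound for PCA that has neither restriction. The samples are i.i.d., and the only constraint on a protocol is the length of its messages.

- We obtain the optimal number of rounds as a function of the eigengap and the local sample size, when the dimension is polynomially large in the other parameters (Theorem 1). Local computation can save a factor of $(1+n/r)^{1/4}$ over the Lanczos rate $\gamma^{-1/2}$, and no more, up to logarithms.
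- We show that $m^{1/4}$ is the optimal worst-case dependence on the number of nodes (Corollary 1).
- We prove a pointer-chasing bound for orthogonal matrices in which every node has a noisy copy of every matrix (Theorem 2). It also gives a polynomial lower bound for Gaussian data (Theorem 3).

Section 2 fixes the model and recalls the upper bound. Section 3 constructs the hard distributions, and Section 4 states the main results. Section 5 discusses consequences and limitations. Appendices A–C contain the proofs, and Appendix D reviews related work.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The orthogonal group is $O(D)$. A $D\times D$ matrix is *normalized Gaussian* if its entries are i.i.d. $N(0,1/D)$. The letters $C$ and $c$ denote positive absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(2mdr/\gamma)$.

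**Data model.** Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\Sigma$. The class $\mathcal P(d,r,\gamma)$ consists of the distributions on $\mathbb R^d$ with
$$\|a\|\le1\ \text{ almost surely},\qquad \lambda_1\ge 1/r,\qquad \lambda_1-\lambda_2\ge\gamma\lambda_1 .$$
Thus $r$ bounds the effective rank. By the matrix Bernstein inequality, centralized PCA reaches constant accuracy once
$$mn\ \ge\ C_1\,r\ln(2d)/\gamma^2 \tag{1}$$
for a large absolute constant $C_1$. This is the usual benchmark for bounded data [16].

**Protocols.** An *$(R,B)$-protocol* runs for $R$ rounds. In each round, all nodes simultaneously broadcast $B\ge1$ bits. A message may be any function of the sender's data, the messages of earlier rounds, and public or private randomness. At the end, node 1 outputs a unit vector $\hat u$. We write $\Pi_q$ for the transcript of the first $q$ rounds. The model includes server–worker algorithms, since every node can simulate a server that has no data.

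**Preconditioned shift-and-invert.** Define
$$\Lambda\ \triangleq\ \gamma^{-1/2}\,(1+n/r)^{-1/4}.$$
The following lemma is the result of [13] with matrix Bernstein in place of matrix Hoeffding. Appendix C recalls the argument.

**Lemma 1.** *If (1) holds, there is an $(R,B)$-protocol with $R=\widetilde O(1+\Lambda)$ and $B=\widetilde O(d)$ such that $\mathbb E\langle\hat u,u\rangle^2\ge0.9$ for every distribution in $\mathcal P(d,r,\gamma)$.*

## 3 Constructions

**Alignment chain.** Fix integers $L,D\ge2$ and put $\rho=1/8$. Draw $U_1,\dots,U_L$ independently from the Haar measure on $O(D)$. We view $U_t$ as the transformation that aligns frame $t-1$ with frame $t$, and call it *link $t$*. Node $i$ observes
$$Y_{i,t}=\rho\,U_t+\sqrt2\,\Gamma_{i,t},\qquad t=1,\dots,L, \tag{2}$$
where the $\Gamma_{i,t}$ are independent normalized Gaussian matrices. The nodes try to carry the first basis vector along the chain:
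$$v_0=e_1,\qquad v_t=U_tv_{t-1}.$$

**Hard distribution.** Let $d_0=(L+1)D$, and split $\mathbb R^{d_0}$ into blocks $0,\dots,L$ of size $D$. For $\xi\sim N(0,I_D/D)$, set
$$\theta=\frac{1}{64\sqrt{1+n/d_0}},\qquad \eta=\mathbb E\,\frac{\theta+\xi_1}{\|\theta e_1+\xi\|}.$$
To draw a sample from $\mathcal D_U$, pick a label $t$ uniformly from $\{0,\dots,L\}$.

- If $t\ge1$, put a uniform unit vector $g$ in block $t-1$. Put $h/\|h\|$ in block $t$, where $h=\theta U_tg+\xi$.
- If $t=0$, fill blocks $0$ and $L$ with independent symmetric two-point variables. The variance is $(1+\eta)/D$ on block $L$ and on the first coordinate of block $0$. It is $1/D$ on the rest of block $0$.

All other blocks are zero. Finally, divide the vector by $2$.

**Lemma 2 (Spectrum).** *If $D$ exceeds an absolute constant, then for every $U$,*
$$\mathcal D_U\in\mathcal P\Big(d_0,\ 2d_0,\ \frac{\theta}{864(L+1)^2}\Big),$$
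*and its leading eigenvector is $u=(v_0,\dots,v_L)/\sqrt{L+1}$.*

**Lemma 3 (Simulation).** *Without communication, each node can turn its observations (2) into $n$ vectors with the following property. For every $U$, the joint law of all $mn$ vectors is within total variation distance $mLe^{-D}$ of $\mathcal D_U^{\otimes mn}$.*

**Remark 1.** The spectrum of $\mathcal D_U$ does not depend on $U$. The lower bound therefore holds even when the protocol knows all the eigenvalues.

## 4 Lower Bound Analysis

We measure accuracy by the squared overlap $\langle\hat u,u\rangle^2$. Some limit on the message length is necessary, because one round suffices when a node can send its entire covariance matrix.

**Assumption 1 (High dimension).** *We have $d\ge r\ge1$ and $\Lambda\ge1$, and for a small absolute constant $c_1$,*
$$B\,(m\Lambda)^{15}\ln^2(2r)\ \le\ c_1r^2 .$$

**Theorem 1 (Round lower bound).** *Let Assumption 1 hold. For every $(R,B)$-protocol there is a distribution in $\mathcal P(d,r,\gamma)$ on which*
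$$\mathbb E\langle\hat u,u\rangle^2\ \le\ C\,\frac{(R+1)\ln(2m\Lambda)}{\Lambda}.$$

Any constant overlap thus requires $R+1=\Omega(\Lambda/\ln(2m\Lambda))$, which matches Lemma 1 up to logarithms. When $d=r$, the assumption permits $B=d^{2-\epsilon}$ for any fixed $\epsilon>0$, provided $d$ is a large enough polynomial in $m\Lambda$.

**Corollary 1 (Dependence on $m$).** *Whenever (1) holds, $\widetilde O(m^{1/4})$ rounds of $\widetilde O(d)$ bits suffice. Conversely, let $n\ge d=r$ and $m\ge2C_1\ln(2d)$, and choose $\gamma$ so that (1) is an equality. If $B\le c_1d^2/(m^{19}\ln^2(2d))$, then every $(R,B)$-protocol with $\mathbb E\langle\hat u,u\rangle^2\ge1/2$ on all of $\mathcal P(d,r,\gamma)$ has*
$$R+1\ \ge\ \frac{c\,m^{1/4}}{\ln(2m)\,\ln^{1/4}(2d)}.$$

Theorem 1 follows from Lemmas 2 and 3 together with the next result. It says that one round advances along the chain by only logarithmically many links.

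**Theorem 2 (Alignment chain).** *Let $R\le L$ and $BL^{13}m^{11}\ln^2(3D)\le c_2D^2$ for a small absolute constant $c_2$. Put $\ell=\lceil\log_2(4mL^2)\rceil$. Run any $(R,B)$-protocol on the observations (2), and let node 1 then compute a vector $w\in\mathbb R^D$ with $\|w\|\le1$. Then*
$$\mathbb E\langle w,v_s\rangle^2\le L^{-2}\qquad\text{whenever }(R+1)\ell\le s\le L .$$

Why do the usual pointer-chasing arguments not apply? They give consecutive links to different players, so these links stay independent given the transcript. Here one message can depend on all the links. Moreover, the $m$ nodes can average their estimates. A direct induction therefore loses a factor polynomial in $m$ in every round, and would need $D$ to be exponential in $R$.

We instead track a virtual sequence $x_s$ that stays close to $v_s$. The messages of one node concern mainly a low-dimensional part of each link. At every link we subtract the contribution of these parts from the pointer. What remains loses half of its correlation with any single node's knowledge at each step. The part associated with a round-$q$ message is known to its sender before round $q$. By induction it is nearly orthogonal to the pointer, so the subtracted terms are small. Their errors add up along the chain and are never multiplied.

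## 5 Discussion

**Local sample size.** One-shot and few-round methods typically assume that each node can estimate $u$ on its own. Theorem 1 shows that this assumption is needed. Under Assumption 1, a polylogarithmic number of rounds forces $\gamma^{-2}=\widetilde O(1+n/r)$. So either the gap is nearly constant, or a single node already meets (1) up to logarithms. Adding polynomially many nodes weakens the lower bound only through $\ln m$.

**Gaussian data.** The distribution $\mathcal D_U$ is a mixture. A Gaussian version of it gives a smaller exponent.

**Theorem 3.** *Let $\Lambda_G=\min\{\gamma^{-1/2},(d/(n\gamma^2))^{1/5}\}\ge1$ and $B(m\Lambda_G)^{15}\ln^2(2d)\le c_1d^2$. For every $(R,B)$-protocol there is a centered Gaussian distribution on $\mathbb R^d$, with relative eigengap at least $\gamma$, on which*
$$\mathbb E\langle\hat u,u\rangle^2\le C(R+1)\ln(2m\Lambda_G)/\Lambda_G .$$

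For $n\ge d$ and $mn\asymp d/\gamma^2$, this gives $\Omega(m^{1/5}/\ln m)$ rounds. We do not determine the exact exponent for Gaussian data.

**Dependence on the dimension.** We have not optimized the exponent $15$ in Assumption 1, and our bound says nothing when $m$ is comparable to $r$ or larger. It also concerns the sample size (1). The results of [13] are stated for the larger size $mn=\widetilde\Omega((\lambda_1-\lambda_2)^{-2})$, and we claim no lower bound there.

## 6 Conclusion

We have shown that preconditioned shift-and-invert is round-optimal, up to logarithmic factors, for high-dimensional distributed PCA on bounded i.i.d. data. The lower bound places no restriction on local computation or on the content of messages. The exact exponent for Gaussian data and the regime of moderate dimension are left open.

# Appendix

## A Proof for Section 3

**Proof of Lemma 2.** Before the division by $2$, a sample has squared norm at most $4$, since $\eta\le1$. For a label $t\ge1$, both nonzero blocks are uniform on the unit sphere, and $\mathbb E[h/\|h\|\mid g]=\eta U_tg$. Their cross moment is therefore $\eta U_t/D$. Summing over the labels gives
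$$\Sigma=\frac{(2+2\eta)I-\eta\,\mathcal L}{4d_0},\qquad y^\top\mathcal Ly=\|(I-e_1e_1^\top)y_0\|^2+\sum_{t=1}^L\|y_t-U_ty_{t-1}\|^2 .$$
The matrix $\mathcal L$ is positive semidefinite and $\mathcal Lu=0$. Hence $u$ is a leading eigenvector, and $\lambda_1=(1+\eta)/(2d_0)$.

Suppose $e_1^\top y_0=0$. Then for every $t$,
$$\|y_t\|\le\|y_0\|+\sum_{s=1}^L\|y_s-U_sy_{s-1}\|\le\sqrt{(L+1)\,y^\top\mathcal Ly}.$$
By the Courant–Fischer theorem, the second smallest eigenvalue of $\mathcal L$ is at least $(L+1)^{-2}$. The relative gap is thus at least $\eta/(4(L+1)^2)$.

It remains to show that $\eta\ge\theta/216$. As a function of $\theta\in[0,1]$, the quantity $\eta$ vanishes at $0$. Write $\xi_\perp$ for the part of $\xi$ orthogonal to $e_1$. For large $D$,
$$\frac{d\eta}{d\theta}=\mathbb E\frac{\|\xi_\perp\|^2}{\|\theta e_1+\xi\|^3}\ \ge\ \frac1{108}\,\mathbb P\big(\|\xi_\perp\|\ge\tfrac12,\ \|\xi\|\le2\big)\ \ge\ \frac1{216}.\qquad\square$$

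**Proof of Lemma 3.** Node $i$ draws its labels, its vectors $g$, and its samples of label $0$. None of these depends on $U$. Let the columns of $G_t$ be its vectors $g$ with label $t$, and put $\mu=n/d_0$.

For a unit vector $x$, the even moments of $\sqrt D\langle g,x\rangle$ are at most those of $N(0,1)$. So $\mathbb Ee^{D\langle g,x\rangle^2/4}\le\sqrt2$, and
$$\mathbb E\,e^{D\|G_t^\top x\|^2/4}\le\Big(1+\frac{\sqrt2-1}{L+1}\Big)^n\le e^{D\mu/2}.$$
Take a $1/4$-net of the sphere with at most $9^D$ points. Then $\|G_t\|^2$ is at most twice the maximum of $\|G_t^\top x\|^2$ over the net. Therefore
$$\mathbb P\big(\|G_t\|^2>32(1+\mu)\big)\le9^De^{D\mu/2-4D(1+\mu)}\le e^{-D}.$$
Outside this event, $128\theta^2G_t^\top G_t\preceq I$.

The matrix $8\theta Y_{i,t}G_t$ equals $\theta U_tG_t$ plus noise whose rows are independent $N(0,128\theta^2G_t^\top G_t/D)$. The node adds independent Gaussian rows with covariance $(I-128\theta^2G_t^\top G_t)/D$. The columns are now $\theta U_tg+\xi$ with independent $\xi\sim N(0,I/D)$, which are the required vectors $h$. The failure event depends only on the labels and the vectors $g$. A union bound over $i$ and $t$ completes the proof. $\square$

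## B Proof for Section 4

### B.1 Useful Lemmas

We use three standard facts.

**Fact 1** ([9]). If $G$ is an $a\times b$ matrix with i.i.d. $N(0,1/D)$ entries, then $\mathbb E\|G\|\le(\sqrt a+\sqrt b)/\sqrt D$. The norm exceeds this bound by more than $z$ with probability at most $e^{-Dz^2/2}$. In particular, a normalized Gaussian matrix has $\mathbb E\|G\|\le2$ and $\mathbb E(\|G\|-2)_+^2\le2/D$.

**Fact 2** (Chevet's inequality [15, Proposition 10.1], combined with the Gaussian Poincaré inequality). If $G$ is normalized Gaussian and $A,A'$ are fixed, then
$$\|AGA'\|_{L^2}\le\big(\|A\|\|A'\|_F+\|A\|_F\|A'\|+\|A\|\|A'\|\big)/\sqrt D .$$

**Fact 3** (Talagrand [21]). For every probability measure $\nu$, we have $W_2^2(\nu,N(0,\sigma^2I))\le2\sigma^2\,\mathrm{KL}(\nu\,\|\,N(0,\sigma^2I))$, where $W_2$ is the quadratic Wasserstein distance.

Fix an integer $1\le k<D$. For a law $\nu$ on $\mathbb R^{D\times D}$, let $\pi_\nu$ be the $W_2$-optimal coupling of $\xi\sim\nu$ with a normalized Gaussian matrix $\xi_0$. Write $\Delta=\xi-\xi_0$. Let $P(\nu)$ and $Q(\nu)$ be the orthogonal projectors onto the top $k$ eigenvectors of
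$$\int\Delta^\top\Delta\,d\pi_\nu\qquad\text{and}\qquad\int\Delta\Delta^\top d\pi_\nu ,$$
respectively. The optimal coupling is unique, and we break ties between eigenvectors by a fixed measurable rule.

The first lemma says that a short message describes a Gaussian matrix mainly on a low-dimensional subspace.

**Lemma 4 (Short messages).** *Let $\Xi$ be normalized Gaussian and let $\mathcal V$ be independent of $\Xi$. Let $J$ be a discrete random variable with entropy at most $H$ nats, and let $\nu$ be the conditional law of $\Xi$ given $(\mathcal V,J)$. Then*
$$\mathbb E\int\|\Delta\|_F^2\,d\pi_\nu\le 2H/D. \tag{3}$$
*Moreover, let $W\in\mathbb R^{k\times D}$ and $x\in\mathbb R^D$ be functions of $(\mathcal V,J)$ with norm at most one. Then both $\mathbb E\|W\Xi(I-P(\nu))x\|^2$ and $\mathbb E\|W\Xi^\top(I-Q(\nu))x\|^2$ are at most $2k/D+4H/(kD)$.*

*Proof.* The expected KL divergence of $\nu$ from the law of $\Xi$ is $I(\Xi;\mathcal V,J)=I(\Xi;J\mid\mathcal V)\le H$. Fact 3 gives (3).

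Now condition on $(\mathcal V,J)$ and put $x'=(I-P(\nu))x$. We have $\int\|W\xi_0x'\|^2d\pi_\nu\le k/D$. The $(k+1)$-th eigenvalue of a positive semidefinite matrix is at most its trace divided by $k$. Hence $\int\|\Delta x'\|^2d\pi_\nu\le k^{-1}\int\|\Delta\|_F^2d\pi_\nu$. Combining the two bounds with (3) proves the first claim. The transposed case is identical. $\square$

**Lemma 5 (Integration by parts).** *Let $U$ have density proportional to $e^{D\langle F,U\rangle}$ with respect to the Haar measure on $O(D)$. For fixed $w,x$ with norm at most one,*
$$\mathbb E\big(w^\top(U-F+UF^\top U)x\big)^2\le(6+8\|F\|)/D .$$

*Proof.* Give $O(D)$ the metric induced by the Frobenius norm. The projection of a matrix $Z$ onto the tangent space at $U$ is $(Z-UZ^\top U)/2$. The squares of an orthonormal basis of skew-symmetric matrices sum to $-\frac{D-1}2I$. So the Laplacian of $f(U)=w^\top Ux$ is $-\frac{D-1}{2}f$.

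Let $\mathcal A$ be the Laplacian plus differentiation along the gradient of $D\langle F,U\rangle$. Then $\mathcal Af=-\frac D2\varphi$, where
$$\varphi(U)=\tfrac{D-1}{D}f(U)-w^\top(F-UF^\top U)x .$$
We have $\|\nabla f\|_F\le1$ and $\|\nabla\varphi\|_F\le1+2\|F\|$. Integration by parts gives
$$\mathbb E\varphi^2=-\tfrac2D\,\mathbb E[\varphi\,\mathcal Af]=\tfrac2D\,\mathbb E\langle\nabla\varphi,\nabla f\rangle\le\tfrac2D(1+2\|F\|).$$
The variable in the statement equals $\varphi+f/D$, and $|f|\le1$. $\square$

### B.2 The Virtual Sequence

We now work under the hypotheses of Theorem 2. By fixing the randomness, we may assume that the protocol is deterministic. Set $k=\lceil\sqrt{mLB}\,\rceil$. Then $k<D$, and the transcript has entropy at most $k^2$. An omitted index ranges over all its values, and $X_{i,>s}$ means $(X_{i,t})_{t>s}$.

**Noise splitting.** Write $\sqrt2\,\Gamma_{i,t}=\Xi'_{i,t}+\Xi_{i,t}$, where all these matrices are independent normalized Gaussians. Define
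$$X_{i,t}=\rho U_t+\Xi'_{i,t},\qquad N_{i,t}=\Xi_{i,t}-\Xi'_{i,t}.$$
Then $Y_{i,t}=X_{i,t}+\Xi_{i,t}$, and $\Xi$ is independent of $(U,X)$. The sum and the difference of two i.i.d. Gaussian matrices are independent. Therefore
$$(N_{j,s})_{j\le m}\ \text{ is independent of }\ \mathcal H_s\triangleq\sigma\big(U,\ Y,\ (X_{j,t})_{j\le m,\,t\ne s}\big). \tag{4}$$

**Choice of the projectors.** Assign to link $s$ the round
$$q(s)=\min\{R,\ \lceil s/\ell\rceil-1\}.$$
For a transcript $\pi$ of $q$ rounds, let $S_j(\pi)$ be the set of inputs on which node $j$ would send the messages attributed to it in $\pi$. Then
$$\{\Pi_q=\pi\}=\bigcap_{j}\{Y_j\in S_j(\pi)\}. \tag{5}$$

Let $\mathcal V_{j,s}$ consist of $U$, $X$, the matrices $\Xi_{j,<s}$, and all $\Xi_{i,t}$ with $i\ne j$. Let $\nu_{j,s}$ be the conditional law of $\Xi_{j,s}$ given $(\mathcal V_{j,s},\Pi_{q(s)})$. If $q(s)\ge1$, put $P_{j,s}=P(\nu_{j,s})$ and $Q_{j,s}=Q(\nu_{j,s})$. If $q(s)=0$, put $P_{j,s}=Q_{j,s}=0$.

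The events in (5) that concern other nodes are determined by $\mathcal V_{j,s}$. So $\nu_{j,s}$ is obtained by conditioning the Gaussian matrices $\Xi_{j,\ge s}$ on the event
$$\big(Y_{j,<s},\ X_{j,\ge s}+\Xi_{j,\ge s}\big)\in S_j(\Pi_{q(s)}).$$
The set $S_j(\Pi_q)$ is determined by $\Pi_{q-1}$ and the round-$q$ message of node $j$. That message is a function of $(\Pi_{q-1},Y_j)$. For $q(s)\ge1$ we thus have two descriptions of the same projectors.

- **(P1)** $P_{j,s}$ and $Q_{j,s}$ are functions of $(\Pi_{q(s)},Y_{j,<s},X_{j,\ge s})$.
- **(P2)** $P_{j,s}$ and $Q_{j,s}$ are functions of $(\Pi_{q(s)-1},Y_j,X_{j,\ge s})$.

**Update rule.** Let $x_0=e_1$. For $s\ge1$, define
$$y_s=\rho\sum_{j=1}^m\big(\Xi_{j,s}P_{j,s}-U_s\Xi_{j,s}^\top Q_{j,s}U_s\big)x_{s-1},\qquad x_s=\frac{U_sx_{s-1}-y_s}{\max\{1,\|U_sx_{s-1}-y_s\|\}} . \tag{6}$$
Thus $\|x_s\|\le1$. By (P1) and induction,

- **(P3)** $x_s$ is a function of $\Pi_{q(s)}$, $U_{\le s}$, $X$, and the matrices $\Xi_{j,t}$ with $t\le s$.

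Projection onto the unit ball is nonexpansive, and $U_s$ is an isometry. Hence
$$\|x_s-v_s\|\le\sum_{t\le s}\|y_t\|. \tag{7}$$

**Definition 1 (Tests).** *An $(s,q)$-test is a random matrix $W\in\mathbb R^{k\times D}$ with $\|W\|\le1$ that, for some fixed node $i$, is a function of $(\Pi_q,Y_i,X_{i,>s},U_{>s})$. Let $\beta(s,q)\le1$ be the supremum of $\|Wx_s\|_{L^2}$ over all $(s,q)$-tests.*

Every $(s,q)$-test is $\mathcal H_s$-measurable.

### B.3 The Recurrence

By (4), the matrices $N_{j,s}$ are independent of every $(s,q)$-test. They are not independent of $x_{s-1}$, because the earlier projectors depend on $X_{j,s}$. The next lemma shows that this dependence is harmless.

**Lemma 6 (Decoupling).** *Let $N=\sum_jN_{j,s}$, and let $Z$ be either $N/\sqrt{2m}$ or $U_sN^\top U_s/\sqrt{2m}$. For every $(s,q)$-test $W$,*
$$\|WZx_{s-1}\|_{L^2}\le CLm\sqrt{k\ln(3D)/D}.$$

*Proof.* By (4), $Z$ is normalized Gaussian and independent of $\mathcal H_s$. Unrolling (6) writes $x_{s-1}$ as a combination, with coefficients in $[-1,1]$, of $v_{s-1}$ and at most $2mL$ vectors of the form
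$$T\,\Xi_{j,t}\,z\qquad\text{or}\qquad T\,\Xi_{j,t}^\top z,\qquad t<s .$$
Here $T$ is a product of links and $\|z\|\le1$. By (P1) and (P3), the vector $z$ is a function of $\Pi_R$, $U$, $X$, and the matrices $\Xi_{i,t'}$ with $t'<t$.

Independence gives $\mathbb E\|WZv_{s-1}\|^2\le k/D$. By the triangle inequality, it suffices to prove
$$\mathbb E\|WZT\Xi_{j,t}z\|^2\le Ck\ln(3D)/D. \tag{8}$$
The transposed terms are handled in the same way.

The unit ball of the spectral norm in $\mathbb R^{k\times D}$ contains a $(1/D)$-net of size at most $(3D)^{kD}$. Round $W$ to a point $\widetilde W$ of this net. By Fact 1, the rounding changes $\|WZT\Xi_{j,t}z\|_{L^2}$ by at most $C/D$. The variable $J=(\Pi_R,\widetilde W)$ has entropy at most $H=2kD\ln(3D)$.

Let $\mathcal V$ consist of $U$, $X$, and all the matrices $\Xi_{i,t'}$ except $\Xi_{j,t}$. Then $Z$, $T$, $z$ and $\widetilde W$ are functions of $(\mathcal V,J)$. Let $\nu$ be the conditional law of $\Xi_{j,t}$ given $(\mathcal V,J)$.

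We claim that $\nu$ is $\mathcal H_s$-measurable. Let $\mathcal V_0$ consist of $U$, all $X_{i,t'}$ with $t'\ne s$, and all $Y_{i,t'}$ except $Y_{j,t}$. Since $X_{i,s}=(Y_{i,s}+\rho U_s-N_{i,s})/2$, knowing $\mathcal V$ is the same as knowing $\mathcal V_0$ and $(N_{i,s})_i$. The triple $(\mathcal V_0,J,\Xi_{j,t})$ is $\mathcal H_s$-measurable, so it is independent of $(N_{i,s})_i$. Hence $\nu$ is also the conditional law given $(\mathcal V_0,J)$, which proves the claim.

Writing $\xi=\xi_0+\Delta$ under $\pi_\nu$, we obtain
$$\mathbb E\|\widetilde WZT\Xi_{j,t}z\|^2\le\frac2D\,\mathbb E\|\widetilde WZ\|_F^2+2\,\mathbb E\int\|\widetilde WZT\Delta\|^2\,d\pi_\nu .$$
The right-hand side no longer contains $z$, and $Z$ is independent of $(\widetilde W,T,\nu)$. The first term is at most $2k/D$. By Fact 2, the second is at most
$$\frac2D\,\mathbb E\int\big(\|\Delta\|_F+2\sqrt k\,\|\Delta\|\big)^2d\pi_\nu\ \le\ C\Big(\frac H{D^2}+\frac kD\Big).$$
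The last step uses (3) and $\|\Delta\|\le\|\xi\|+\|\xi_0\|$. Fact 1 applies to both norms, because the average of $\nu$ is the normalized Gaussian law. This proves (8). $\square$

**Lemma 7 (Recurrence).** *There is an absolute constant $C_0\ge2$ such that, with $\zeta=C_0Lm^{3/2}\sqrt{k\ln(3D)/D}$,*
$$\beta(s,q)\le\tfrac12\,\beta(s-1,q)+\zeta$$
*for every $s\ge1$ and every nonnegative $q\in\{q(s)-1,\,q(s)\}$.*

*Proof.* Let $W$ be an $(s,q)$-test of node $i$, and write $x=x_{s-1}$. Define
$$\Phi(Z)=Z-U_sZ^\top U_s,\qquad F=\rho\sum_jX_{j,s},\qquad N=\sum_jN_{j,s},$$
$$K_j=\Xi_{j,s}(I-P_{j,s})-U_s\Xi_{j,s}^\top(I-Q_{j,s})U_s .$$
Since $\Phi(U_s)=0$, we have $\Phi(X_{j,s})=\Phi(\Xi_{j,s})-\Phi(N_{j,s})$. This gives the identity
$$U_sx-y_s=\big(U_s-\Phi(F)\big)x\ -\ \rho\,\Phi(N)x\ +\ \rho\sum_{j\ne i}K_jx\ +\ \rho K_ix .$$
We have $\|Wx_s\|\le\|W(U_sx-y_s)\|$, and we bound the four terms in turn.

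*The first term.* Condition on $X$, $\Xi$, and all links except $U_s$. This fixes the transcript and $W$. It also fixes $x$, by (P3). The conditional density of $U_s$ is proportional to $e^{D\langle F,U_s\rangle}$. Apply Lemma 5 to each row of $W$. Since $\mathbb E\|F\|\le\rho m(\rho+2)\le m/2$, we get
$$\mathbb E\|W(U_s-\Phi(F))x\|^2\le10mk/D .$$

*The second term.* By Lemma 6, $\|W\Phi(N)x\|_{L^2}\le CLm^{3/2}\sqrt{k\ln(3D)/D}$.

*The other nodes.* Let $j\ne i$. Since $q\le q(s)$, both $W$ and $WU_s$ are functions of $(\mathcal V_{j,s},\Pi_{q(s)})$. By (P3), so are $x$ and $U_sx$. Lemma 4 with $H=k^2$ gives
$$\|WK_jx\|_{L^2}\le2\sqrt{6k/D}.$$
If $q(s)=0$, the same bound holds because $\Xi_{j,s}$ is independent of $(W,U_s,x)$.

*The node that owns the test.* Since $\|K_i\|\le2\|\Xi_{i,s}\|$, the matrix
$$W'=\frac{WK_i}{2\max\{2,\|\Xi_{i,s}\|\}}$$
has norm at most one. It is an $(s-1,q)$-test of node $i$. This follows from $\Xi_{i,s}=Y_{i,s}-X_{i,s}$, from (P2), and from $q\ge q(s)-1$. Moreover,
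$$\|WK_ix\|\le4\|W'x\|+2(\|\Xi_{i,s}\|-2)_+ .$$
By Fact 1 and $\rho=1/8$, we get $\rho\|WK_ix\|_{L^2}\le\frac12\beta(s-1,q)+\sqrt{2/D}$.

Adding the four bounds proves the lemma. $\square$

### B.4 Proof of Theorem 2

The proof has three steps.

**First step: Solve the recurrence.** Since $k\le2\sqrt{mLB}$, the hypothesis gives $k\ln(3D)/D\le2\sqrt{c_2}\,L^{-6}m^{-5}$. For small $c_2$ we then have $\zeta\le1/(8mL^2)$. Therefore
$$\beta_*\triangleq2^{-\ell}+2\zeta\le\frac1{2mL^2}.$$
Fix $q\le R$. Lemma 7 applies with this $q$ at every link $s>q\ell$ with $q(s)\le q+1$. Starting from $\beta(q\ell,q)\le1$, we obtain
$$\beta(s,q)\le\beta_*\qquad\text{whenever } s\ge(q+1)\ell\ \text{ and }\ q(s)\le q+1 . \tag{9}$$

**Second step: Bound the corrections.** If $q(s)=0$, then $y_s=0$. Otherwise let $q=q(s)\ge1$, so that $s-1\ge q\ell$. Choose orthonormal bases for the ranges of $P_{j,s}$ and $Q_{j,s}$. By (P2), both $\|P_{j,s}x_{s-1}\|$ and $\|Q_{j,s}U_sx_{s-1}\|$ then have the form $\|Wx_{s-1}\|$ for an $(s-1,q-1)$-test $W$ of node $j$. By (9), both have $L^2$ norm at most $\beta_*$. From (6),
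$$\|y_s\|\le\rho\sum_j\Big(2\|P_{j,s}x_{s-1}\|+2\|Q_{j,s}U_sx_{s-1}\|+2(\|\Xi_{j,s}\|-2)_+\Big).$$
Hence $\|y_s\|_{L^2}\le\rho m\big(4\beta_*+2\sqrt{2/D}\big)\le m\beta_*$. By (7), $\|x_s-v_s\|_{L^2}\le Lm\beta_*$ for every $s$.

**Third step: Test the output.** The matrix with first row $w^\top$ and all other rows zero is an $(s,R)$-test. For $s\ge(R+1)\ell$, (9) gives
$$\|\langle w,v_s\rangle\|_{L^2}\le\beta_*+Lm\beta_*\le1/L.\qquad\square$$

### B.5 Proof of Theorem 1, Corollary 1 and Theorem 3

**Proof of Theorem 1.** Put $L+1=\lfloor\Lambda/400\rfloor$. If $L<2$ or $R>L$, the claimed bound exceeds one for a large $C$. Otherwise put $D=\lfloor r/(2(L+1))\rfloor$.

For small $c_1$, Assumption 1 makes $D$ large and gives $r/4\le d_0\le r/2$. It also implies the hypothesis of Theorem 2, and $mLe^{-D}\le1/L$. We have
$$\theta\ge\frac{1}{128\sqrt{1+n/r}}=\frac{\gamma\Lambda^2}{128},\qquad\text{so}\qquad\frac{\theta}{864(L+1)^2}\ge\gamma .$$
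By Lemma 2, the distribution $\mathcal D_U$, padded with zeros, belongs to $\mathcal P(d,r,\gamma)$.

Given the observations (2), let the nodes simulate samples by Lemma 3 and run the PCA protocol. Let $w_s$ be block $s$ of $\hat u$, normalized if it is nonzero. By the Cauchy–Schwarz inequality,
$$\langle\hat u,u\rangle^2\le\frac1{L+1}\sum_{s=0}^L\langle w_s,v_s\rangle^2 .$$
Bound the terms with $s<(R+1)\ell$ by one, and the others by Theorem 2. Passing from simulated to true samples costs at most $mLe^{-D}$. On average over $U$, we obtain
$$\mathbb E\langle\hat u,u\rangle^2\le\frac{(R+1)\ell}{L+1}+\frac1{L^2}+\frac1L\le C\,\frac{(R+1)\ln(2m\Lambda)}{\Lambda}.$$
Some value of $U$ does no better than this average. $\square$

**Proof of Corollary 1.** Under (1), $\Lambda^4\le r/(n\gamma^2)\le m$, so Lemma 1 gives the upper bound. For the converse, the stated parameters give $1\le m/(2C_1\ln(2d))\le\Lambda^4\le m$. Hence $(m\Lambda)^{15}\le m^{19}$, Assumption 1 holds, and Theorem 1 applies. $\square$

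**Proof of Theorem 3.** Put $L+1=\lfloor\Lambda_G/400\rfloor$. As before, we may assume $L\ge2$ and $R\le L$. Set $D=\lfloor d/(L+1)\rfloor$ and $\theta=\frac1{64}(1+n/D)^{-1/2}$.

Let a sample be the sum of $L+1$ independent Gaussian components. Component $t\ge1$ has $g$ in block $t-1$ and $\theta U_tg+\sqrt{1-\theta^2}\,\xi$ in block $t$, where $g,\xi\sim N(0,I/D)$ are independent. Component $0$ has the variances of label $0$ in Section 3, with $\eta=\theta$. The covariance is $((2+2\theta)I-\theta\mathcal L)/D$. Its leading eigenvector is $u$, and the inverse of its relative gap is at most
$$\frac{4(L+1)^2}{\theta}\le256\Big((L+1)^2+\sqrt{2n/d}\,(L+1)^{5/2}\Big)\le\frac1\gamma .$$

In the simulation of Lemma 3, $G_t$ is now a $D\times n$ Gaussian matrix. By Fact 1, $\|G_t\|\le2+\sqrt{n/D}$ except with probability $e^{-D/2}$. On this event $128\theta^2\|G_t\|^2\le1/4\le1-\theta^2$, so the node can complete the noise to the required variance. The rest is the proof of Theorem 1. $\square$

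## C Proof of Lemma 1

The algorithm is that of [13], which builds on [14]. Let $M$ be the empirical second-moment matrix of all samples, and let $M_1$ be that of node 1. Node 1 can obtain a product $Mx$ in two rounds.

**Concentration.** We have $\|\mathbb E(aa^\top)^2\|\le\lambda_1$ and $1/\lambda_1\le r$. By matrix Bernstein [22], an empirical second-moment matrix of $n'\ge r\ln(2d)$ samples is within $C\lambda_1\sqrt{r\ln(2d)/n'}$ of $\Sigma$ with probability at least $0.99$. So (1) gives $\|M-\Sigma\|\le\gamma\lambda_1/1000$. Let $\mu_1$ and $u_M$ be the leading eigenvalue and eigenvector of $M$. By the Weyl and Davis–Kahan inequalities, $M$ has eigengap at least $\gamma\mu_1/2$, and $u_M$ is within $0.01$ of $\pm u$.

**Norm estimates.** Node 1 draws a uniform unit vector $x$. With probability at least $0.98$, $|\langle x,u_M\rangle|\ge1/(100\sqrt d)$. For any positive semidefinite $S$ with leading eigenvector $u_M$, we then have $\|S^jx\|^{1/j}\in[0.9\|S\|,\|S\|]$ once $j\ge C\ln(2d)$. Taking $S=M$ yields a number $\bar\mu\in[\mu_1,2\mu_1]$. Put $\delta=\gamma\bar\mu/4$, which is at most the eigengap of $M$.

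**Preconditioning.** If $n\ge r\ln(2d)$, let $M_0=M_1$ and $\omega=\delta+C\bar\mu\sqrt{r\ln(2d)/n}$. Otherwise let $M_0=0$ and $\omega=\bar\mu$. In both cases $\|M-M_0\|\le\omega$ and $1\le\omega/\delta=\widetilde O(1+\Lambda^2)$.

Put $\tau=\|M_0\|+2\omega$, so that $\tau-\mu_1\in[\omega,3\omega]$. For every shift $z\in[\mu_1+\delta/8,\tau]$,
$$\tfrac23(zI-M)\ \preceq\ \tau I-M_0\ \preceq\ (1+32\omega/\delta)(zI-M).$$
Chebyshev iteration with the preconditioner $\tau I-M_0$ therefore applies $(zI-M)^{-1}$, to inverse-polynomial accuracy, with $\widetilde O(1+\Lambda)$ products by $M$.

**Finding the shift.** Start from $z=\tau$, and write $g=z-\mu_1$. The norm estimate for $S=(zI-M)^{-1}$ gives a number $\hat g\in[g,1.5g]$. While $\hat g>\delta$, replace $z$ by $z-\hat g/2$. Each update at least halves $g$ and keeps $g\ge\delta/6$. After $O(\ln(2\omega/\delta))$ updates the loop ends with $g\le\delta$. The second eigenvalue of $S$ is then at most half of the first. So $O(\ln(2d))$ applications of $S$ bring the direction of $x$ within $0.01$ of $\pm u_M$.

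**Rounding.** An error introduced into the Chebyshev recurrence grows at most polynomially in the degree. The preconditioner has condition number $O(1/\gamma)$. An operator error of $\epsilon\|S\|$ in each application changes $S^jx$ by $O(j\epsilon)\|S\|^j$, while $\|S^jx\|\ge\|S\|^j/(100\sqrt d)$. Hence $O(\ln(2dr/\gamma))$ bits per coordinate suffice.

The events used above hold together with probability at least $0.96$. On them $\langle\hat u,u\rangle^2\ge0.99$, which proves the lemma. $\square$

## D Related Work

For i.i.d. data, the closest work is Garber, Shamir and Srebro [13]. They give the algorithm of Lemma 1, and their lower bounds concern specific one-round averaging rules. One-shot estimators of eigenspaces are analyzed in [8, 11], and [12] shows that a few additional rounds improve them. Alimisis et al. [1] reduce the number of bits used by an iterative method.

Kannan, Vempala and Woodruff [17] and Boutsidis, Woodruff and Zhong [4] bound the total communication of low-rank approximation under worst-case partitions. Distributed data processing inequalities [5] bound the total communication of statistical estimation. These results do not determine the number of rounds when every node may send a vector in each round.

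Round lower bounds in convex optimization [2, 18] use chain-structured quadratics and restrict the operations of the algorithm. Our hard instance has the same path structure. The matrix $\mathcal L$ is a connection Laplacian [3] of a path, with one boundary term. Lower bounds for eigenvectors and linear systems in the matrix-vector model [6, 10, 20] count oracle calls, so they do not cover nodes that compute freely on their own samples.

Advancing through a chain one stage per round follows the pointer-chasing argument of Nisan and Wigderson [19], and (5) is the standard rectangle property of protocols. Adding and subtracting Gaussian noise to create independent copies is also standard, and appears for example as Gaussian cloning in [7]. To our knowledge, the corrected sequence (6) and the decoupling argument of Lemma 6 are new. They allow the chain argument to run in polynomial dimension when all nodes observe all links.
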